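# A characterization of the operators which come from equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which point-to-set operators in a Hilbert space are obtained by reformulating an undermonotone equilibrium problem as a variational inequality. Our bifunctions are real valued on a closed and convex set, vanish on the diagonal, and are upper semicontinuous in the first argument and convex and lower semicontinuous in the second. An operator $T$ comes from an undermonotone bifunction of this kind if and only if, for some $\theta\ge0$, the operator $T+\theta I$ is maximal monotone and its monotonicity inequality survives a passage to the limit along one strongly and one weakly convergent sequence. The infimum of these $\theta$ equals the infimum of the possible undermonotonicity constants, and the latter is attained when the domain of $T$ is bounded. For monotone problems on bounded sets, we also determine when the bifunction can be chosen weakly upper semicontinuous in the first argument. Examples show that the boundedness assumptions and the modes of convergence are essential.

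**Keywords:** Equilibrium Problems, Maximal Monotone Operators, Proximal Point Method, Saddle Functions.

**Mathematics Subject Classification:** 47H05, 90C33, 49J35.

## 1 Introduction

Throughout, $H$ is a real Hilbert space. Given a nonempty, closed and convex $K\subset H$, we consider bifunctions $f:K\times K\to\mathbb R$ with the following properties:

P1: $f$ vanishes on the diagonal of $K\times K$,

P2: $f(\cdot,y)$ is upper semicontinuous for each $y\in K$,

P3: $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in K$.

The equilibrium problem $\mathrm{EP}(f,K)$ asks for a point $x\in K$ with $f(x,\cdot)\ge0$ on $K$. Following Iusem and Sosa [12], we call $f$ *$\theta$-undermonotone*, where $\theta\geq0$, if $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ on $K\times K$. We call it *undermonotone* if this holds for some $\theta$, and *monotone* if it holds for $\theta=0$. It is *pseudo-monotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

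The proximal point method of [12] is defined for undermonotone bifunctions. Its step from $\bar x$ solves the equilibrium problem for $f(x,y)+\gamma\langle x-\bar x,y-x\rangle$, with $\gamma>\theta$. In Section 4 of [12] the method is identified with the classical proximal point method for the operator
$$T^f(x)=\{u\in H:\ \langle u,y-x\rangle\le f(x,y)\ \ \forall y\in K\},\tag{1}$$
with $T^f(x)=\emptyset$ for $x\notin K$. Indeed, $x$ solves the subproblem exactly when $\gamma(\bar x-x)\in T^f(x)$. Thus knowing $T^f$ is the same as knowing the result of one step from every $\bar x\in H$.

We say that an operator $T:H\to\mathcal P(H)$ *comes from* $f$ if $f$ satisfies P1–P3 and $T=T^f$. Our question is which operators come from undermonotone bifunctions, and with which constants.

The passage from bifunctions to operators is well understood; see [4], [8], [1], [10], [11], [5] for the maximality of $T^f$. For the opposite passage, the usual candidate is
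$$G(x,y)=\sup_{u\in T(x)}\langle u,y-x\rangle .$$
The introduction of [12] asserts that $G$ satisfies P1–P3 when $T$ is maximal monotone. This is correct if $K$ lies in the interior of the domain of $T$, and then $T^G=T+N_K$, where $N_K$ is the normal operator of $K$ (cf. [8] and [7, Section 2.2]). The bifunction $G$ on the whole domain of $T$ is studied in [1] and [10], but there P2 may fail, as we will see.

Another candidate is provided by Krauss [13], who represented every maximal monotone operator by a skew-symmetric saddle function (see also [9], [2]). These functions take infinite values, and they need not have the semicontinuity properties in P2 and P3 simultaneously. We know of no earlier necessary and sufficient condition for an operator to come from a monotone or undermonotone bifunction satisfying P1–P3.

In this paper we give such a condition, which we call limit monotonicity. Theorem 1 characterizes the operators which come from undermonotone bifunctions, with no restriction on $H$ or $K$. It also characterizes those with bounded domain which come from monotone bifunctions. Theorem 2 treats monotone bifunctions on bounded sets under the weak upper semicontinuity assumed in [12, Theorem 1(iii)]. Theorem 3 shows that these results are sharp. In particular, it exhibits a continuous monotone variational inequality to which [12, Theorem 1(iii)] does not apply, whichever bifunction is used to represent its operator.

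## 2 Preliminary results

We identify an operator with its graph and denote its domain by $D(T)$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. Weak semicontinuity is understood sequentially, and affine functions are always continuous.

We use the following facts from [6, Chapter II]. A monotone operator $T$ is maximal if and only if $T+\lambda I$ is onto for some, or equivalently all, $\lambda>0$. In that case $\overline{D(T)}$ is convex, and $x_n=(I+n^{-1}T)^{-1}x$ converges to $x$ for all $x\in\overline{D(T)}$. Taking $u_n=n(x-x_n)$, we see that for each $x\in\overline{D(T)}$
$$\text{there exist }(x_n,u_n)\in T\text{ with }x_n\to x\text{ and }\langle u_n,x-x_n\rangle\ge0.\tag{2}$$

**Proposition 1.** *Assume that $f$ is monotone, that it satisfies P1 and P3, and that each $f(\cdot,y)$ is upper semicontinuous on every segment of $K$. Then $T^f$ is maximal monotone.*

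*Proof.* See [1, Theorem 3.5], or [7, Proposition 2.1]. □

**Definition 1.** *An operator $T$ is* limit monotone *if*
$$\limsup_{n\to\infty}\big[\langle u_n,y-x_n\rangle+\langle v_n,x-y_n\rangle\big]\le0\tag{3}$$
*whenever $(x_n,u_n),(y_n,v_n)\in T$, $x_n\to x$ and $y_n\rightharpoonup y$. It has* property W *if (3) holds whenever $(x_n,u_n),(y_n,v_n)\in T$, $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$.*

For constant sequences, (3) is the monotonicity inequality. Since $\langle x_n,y_n\rangle\to\langle x,y\rangle$ when $x_n\to x$ and $y_n\rightharpoonup y$, the operator $T+\theta I$ is limit monotone if and only if all such sequences in the graph of $T$ satisfy
$$\limsup_{n\to\infty}\big[\langle u_n,y-x_n\rangle+\langle v_n,x-y_n\rangle-\theta\|x_n-y_n\|^2\big]\le0.\tag{4}$$

Adding $\theta\langle x,y-x\rangle$ to $f(x,y)$, with $\theta\in\mathbb R$, will be called a *shift*. A shift preserves P1–P3, replaces $T^f$ by $T^f+\theta I$, and subtracts $\theta\|x-y\|^2$ from $f(x,y)+f(y,x)$.

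**Proposition 2.** *If $f$ satisfies P1–P3 and is $\theta$-undermonotone, then $T^f+\theta I$ is maximal monotone and limit monotone, and $\overline{D(T^f)}=K$. If $f$ is moreover monotone and weakly upper semicontinuous in its first argument, then $T^f$ has property W.*

*Proof.* After a shift we may assume that $\theta=0$. Maximality follows from Proposition 1. For sequences as in Definition 1, we have $x,y\in K$ and
$$\langle u_n,y-x_n\rangle+\langle v_n,x-y_n\rangle\le f(x_n,y)+f(y_n,x)\le f(x_n,y)-f(x,y_n).$$
By P3, $f(x,\cdot)$ is weakly lower semicontinuous. Hence (3) follows from P2 when $x_n\to x$, and from weak upper semicontinuity when $x_n\rightharpoonup x$.

Finally, take $\bar x\in K$ and let $x_\gamma$ solve $\gamma(\bar x-x_\gamma)\in T^f(x_\gamma)$. Since $f(\bar x,\cdot)$ has an affine minorant, there is a constant $C$ such that
$$\gamma\|\bar x-x_\gamma\|^2\le f(x_\gamma,\bar x)\le-f(\bar x,x_\gamma)\le C(1+\|\bar x-x_\gamma\|).$$
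So $x_\gamma\to\bar x$ as $\gamma\to\infty$. □

**Example 1.** The operator $T(x)=-1/x$, with domain $(0,\infty)\subset\mathbb R$, is maximal monotone. With $x_n=y_n=1/n$, the bracket in (4) equals $2$ for every $\theta$. Thus $T$ comes from no undermonotone bifunction.

**Proposition 3.** *Let $T$ be maximal monotone and limit monotone. For each $x\in\overline{D(T)}$ there exists $C_x\geq0$ such that*
$$\langle u,x-z\rangle\le C_x(1+\|z-x\|)\qquad\forall(z,u)\in T.\tag{5}$$

*Proof.* Let $C_x$ be the supremum of $\langle u,x-z\rangle$ over the pairs $(z,u)\in T$ with $\|z-x\|\le2$. By (2), $C_x\ge0$.

Suppose that $C_x=+\infty$. Then there are $(y_n,v_n)\in T$ with $y_n\rightharpoonup y$ and $\langle v_n,x-y_n\rangle\to+\infty$. Take $(x_n,u_n)$ as in (2). Replacing $\{(y_n,v_n)\}$ by a subsequence, we can arrange that $\langle v_n,x-y_n\rangle\ge1-\langle u_n,y-x_n\rangle$ for all $n$. This contradicts (3), so $C_x$ is finite.

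Now take $(z,u)\in T$ with $\|z-x\|>2$. Put $t=1/\|z-x\|$ and $z'=(1-t)x+tz$, and let $(z_n,w_n)$ be given by (2) for the point $z'$. Using first $\langle w_n,z'-z_n\rangle\ge0$ and then monotonicity,
$$(1-t)\langle w_n,x-z_n\rangle\ge t\langle w_n,z_n-z\rangle\ge t\langle u,z_n-z\rangle .$$
The leftmost expression is at most $(1-t)C_x$ for large $n$, and the rightmost one tends to $t(1-t)\langle u,x-z\rangle$. Hence $\langle u,x-z\rangle\le C_x\|z-x\|$. □

We call $g:K\to\mathbb R\cup\{+\infty\}$ *coercive* if $g\ge\alpha\|\cdot\|^2-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. When $K$ is bounded, this just means that $g$ is bounded below. For coercive $g$, let $\check g$ be the supremum of the affine functions which lie below $g$ on $K$. Its epigraph is the closed convex hull of the epigraph of $g$.

The next result allows us to convexify in $y$ without losing semicontinuity in $x$. Its conclusion is not automatic, because an upper limit of affine functions is convex but need not be lower semicontinuous. The representation of $\check g$ by measures is standard in Choquet theory [14], and the statement is in the spirit of Simons' convergence theorem [15]. No uniform bound on the affine functions is assumed.

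**Proposition 4.** *Let $g$ be coercive, and let $a_n$ be affine functions such that*

a) *$\limsup_n a_n(z)<+\infty$ for all $z\in K$,*

b) *$\limsup_n a_n(z)\le\liminf_j g(z_j)$ whenever $z_j\in K$ and $z_j\rightharpoonup z$.*

*Then $\limsup_n a_n(y)\le\check g(y)$ for all $y\in K$.*

*Proof.* We may assume that $\check g(y)$ is finite and, passing to a subsequence, that $\{a_n(y)\}$ is bounded below.

First we represent $y$ by a measure. There are finitely supported probability measures $\mu_j$ on $K$ whose barycenters converge to $y$, with $\limsup_j\int g\,d\mu_j\le\check g(y)$. By coercivity, we may assume that their second moments are bounded. Let $H_0$ be the closed span of their supports, and let $\{e_i\}$ be an orthonormal basis of this separable space. Equip $K_0=K\cap H_0$ with the metric
$$d(z,z')=\sum_i2^{-i}|\langle z-z',e_i\rangle|.$$
On bounded sets, $d$-convergence is weak convergence, so the intersections of $K_0$ with closed balls are $d$-compact. Also, $d$ and the norm define the same Borel sets.

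By Chebyshev's inequality, $\{\mu_j\}$ is tight. By Prokhorov's theorem [3], a subsequence converges narrowly to a probability measure $\mu$ on $(K_0,d)$. Let $\bar g$ be the $d$-lower semicontinuous envelope of $g$ on $K_0$. Both $\bar g$ and $\|\cdot\|^2$ are $d$-lower semicontinuous and bounded below. The coordinates $\langle\cdot,e_i\rangle$ are $d$-continuous and uniformly integrable with respect to $\{\mu_j\}$. Therefore
$$\int\|z\|^2d\mu<\infty,\qquad\int\bar g\,d\mu\le\check g(y),\qquad\int z\,d\mu=y.$$
A $d$-convergent sequence on which $g$ is bounded is bounded in norm, hence weakly convergent. So (b) gives $\limsup_n a_n\le\bar g$ on $K_0$.

Next we claim that the positive parts $a_n^+$ are bounded in $L^2(\mu)$. Let $L^2_+$ be the cone of nonnegative elements of $L^2(\mu)$. For $0\ne\rho\in L^2_+$, the point $z_\rho=\int\rho z\,d\mu/\int\rho\,d\mu$ belongs to $K$. By (a),
$$\sup_n\int\rho a_n\,d\mu=\sup_n a_n(z_\rho)\int\rho\,d\mu<\infty.\tag{6}$$
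Apply Baire's theorem in the complete metric space $L^2_+$. It provides $N$, $r>0$ and $\rho_0\in L^2_+$ such that $\int\rho a_n\,d\mu\le N$ for all $n$ and all $\rho\in L^2_+$ with $\|\rho-\rho_0\|_2\le r$. By density, we may take $\rho_0$ bounded, say by $M$. If $a_n^+\neq0$, the choice $\rho=\rho_0+ra_n^+/\|a_n^+\|_2$ gives
$$r\|a_n^+\|_2\le N-\int\rho_0a_n\,d\mu=N+\int(M-\rho_0)a_n\,d\mu-Ma_n(y).$$
The right hand side is bounded above, by (6) with $\rho=M-\rho_0$. Thus $Q=\sup_n\|a_n^+\|_2$ is finite.

For $t>0$ we now have
$$a_n(y)=\int a_n\,d\mu\le\int\min\{a_n,t\}\,d\mu+Q^2/t.$$
By Fatou's lemma, $\limsup_n a_n(y)\le\int\bar g\,d\mu+Q^2/t$. Letting $t\to\infty$ completes the proof. □

## 3 The construction of the bifunction

In Propositions 5 and 6, $T$ is maximal monotone and limit monotone, and $K=\overline{D(T)}$. We fix $\delta\ge0$, with $\delta>0$ if $K$ is unbounded. For $x,z\in K$, put
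$$q_x(z)=\inf_{u\in T(z)}\langle u,z-x\rangle+\delta\|z-x\|^2,$$
with $\inf\emptyset=+\infty$. By (5), $q_x$ is coercive.

For $k=1,2,\dots$, let $\psi_k(x,\cdot)$ be the supremum of the affine minorants of $q_x$ whose Lipschitz constant is at most $k$. When $\delta=0$, these are truncations of a partial conjugate of the Fitzpatrick function of $T$ [9]. Clearly,
$$\psi_k(x,y)\le\langle u,z-x\rangle+\delta\|z-x\|^2+k\|z-y\|\qquad\forall(z,u)\in T.\tag{7}$$
So $\psi_k(x,\cdot)$ is finite, convex and $k$-Lipschitz. As $k\to\infty$, it increases to $\psi(x,\cdot):=\check q_x$.

**Proposition 5.** *Take $x,y\in K$.*

i) *$\psi_k(\cdot,y)$ is upper semicontinuous. If $\delta=0$, it is concave and weakly upper semicontinuous.*

ii) *If $(x_n,u_n)\in T$ and $x_n\to x$, then $\limsup_n\langle u_n,y-x_n\rangle\le\psi(x,y)$. If $T$ has property W, the same holds when $x_n\rightharpoonup x$.*

*Proof.* i) $\psi_k(x,y)$ is the supremum of the numbers $c$ for which there exists $p\in H$ with $\|p\|\le k$ and
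$$c+\langle p,z-y\rangle\le\langle u,z-x\rangle+\delta\|z-x\|^2\qquad\forall(z,u)\in T.$$
These inequalities are preserved under weak limits in $p$ and strong limits in $x$, and the vectors $p$ range over a weakly compact ball. This gives upper semicontinuity. If $\delta=0$, the inequalities are affine in $(c,p,x)$, which gives the other two properties.

ii) We apply Proposition 4 to $g=q_x$ and $a_n(z)=\langle u_n,z-x_n\rangle$. Condition (a) follows from (5). If (b) failed, then after passing to subsequences we would have $z_n\rightharpoonup z$, $v_n\in T(z_n)$ and numbers $c'<c$ with
$$\langle v_n,z_n-x\rangle<c'<c<\langle u_n,z-x_n\rangle\qquad\forall n.$$
This contradicts (3). □

We now insert a bifunction between a decreasing sequence $\{\varphi_k\}$ and the increasing sequence $\{\psi_k\}$. Formula (8) below is borrowed from the proof of Tong's insertion theorem [16]. Here it also yields the undermonotonicity inequality.

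**Proposition 6.** *Let $\varphi_k:K\times K\to\mathbb R$ be a nonincreasing sequence such that, for all $k$ and all $x,y\in K$,*

a) *$\varphi_k(\cdot,y)$ is upper semicontinuous and $\varphi_k(x,\cdot)$ is weakly lower semicontinuous,*

b) *$\varphi_k(x,y)\ge\langle u,y-z\rangle-k\|z-x\|-2\delta\|z-x\|^2$ for all $(z,u)\in T$,*

c) *$\psi_k(x,y)+\varphi_k(y,x)\le2\delta\|x-y\|^2$,*

d) *$\varphi(x,y):=\inf_k\varphi_k(x,y)\le\psi(x,y)$.*

*Then $T$ comes from a $4\delta$-undermonotone bifunction $f:K\times K\to\mathbb R$. If $\delta=0$ and each $\varphi_k(\cdot,y)$ is weakly upper semicontinuous, then so is each $f(\cdot,y)$.*

*Proof.* Put $m_k=\min\{\varphi_k,\psi_k\}$ and
$$h=\sup_k m_k.\tag{8}$$
Since $m_1\le h\le\varphi_1$, the function $h$ is finite. By (b), $h(x,\cdot)\ge-C(1+\|\cdot\|)$ for some $C$ depending on $x$. Each $m_k(x,\cdot)$ is weakly lower semicontinuous, and hence so is $h(x,\cdot)$.

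If $c<\varphi(x,y)$, then (d) gives $m_k(x,y)>c$ for large $k$. Thus $h\ge\varphi$. On the other hand, $h\le\max\{m_1,\dots,m_N,\varphi_N\}$ for every $N$. So, if $x_n\to x$, (a) and Proposition 5(i) give
$$\limsup_n h(x_n,y)\le\max\{h(x,y),\varphi_N(x,y)\}.$$
Letting $N\to\infty$ and using $\varphi\le h$, we find that $h(\cdot,y)$ is upper semicontinuous.

If $k\le l$, then (c) gives
$$m_k(x,y)+m_l(y,x)\le\psi_k(x,y)+\varphi_k(y,x)\le2\delta\|x-y\|^2.$$
The case $l\le k$ is symmetric. Therefore
$$h(x,y)+h(y,x)\le2\delta\|x-y\|^2.\tag{9}$$

The function $h_x=h(x,\cdot)+\delta\|\cdot-x\|^2$ is finite, coercive and weakly lower semicontinuous. Define
$$f(x,y)=\check h_x(y).$$
Then $f$ is real valued and satisfies P3. By (9), it is $4\delta$-undermonotone.

We check P2. Let $x_n\to x$, and choose affine functions $a_n\le h_{x_n}$ with $a_n(y)\ge f(x_n,y)-1/n$. For each $z\in K$,
$$\limsup_n a_n(z)\le\limsup_n h_{x_n}(z)\le h_x(z).$$
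Proposition 4, with $g=h_x$, yields $\limsup_n f(x_n,y)\le f(x,y)$. Under the additional assumptions in the statement, this argument and the one for $h$ work unchanged when $x_n\rightharpoonup x$.

If $u\in T(x)$, then (b) with $z=x$ gives $\langle u,\cdot-x\rangle\le\varphi(x,\cdot)\le h_x$. Hence $\langle u,y-x\rangle\le f(x,y)$ for all $y\in K$, that is, $T\subset T^f$.

We check P1. Undermonotonicity gives $f(x,x)\le0$. With $(x_n,u_n)$ as in (2), P2 gives
$$f(x,x)\ge\limsup_n f(x_n,x)\ge\limsup_n\langle u_n,x-x_n\rangle\ge0.$$

Finally, $T^f+4\delta I$ is monotone and contains the maximal monotone operator $T+4\delta I$. So $T^f=T$. □

**Theorem 1.** *Take $T:H\to\mathcal P(H)$ and $\theta\ge0$.*

i) *If $T$ comes from a $\theta$-undermonotone bifunction, then $T+\theta I$ is maximal monotone and limit monotone.*

ii) *If $T+\theta I$ is maximal monotone and limit monotone, then for every $\theta'>\theta$ the operator $T$ comes from a $\theta'$-undermonotone bifunction on $\overline{D(T)}$.*

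iii) *If, in addition, $D(T)$ is bounded, then (ii) holds also for $\theta'=\theta$.*

*Proof.* Item (i) is contained in Proposition 2. For (ii) and (iii), a shift reduces the problem to the case $\theta=0$. Put $K=\overline{D(T)}$, $\delta=\theta'/4$ and
$$\varphi_k(x,y)=\sup_{(z,u)\in T}\big\{\langle u,y-z\rangle-k\|z-x\|-2\delta\|z-x\|^2\big\}.\tag{10}$$
We verify the assumptions of Proposition 6. The sequence is nonincreasing, and (b) holds by definition.

Substituting $\|z-x\|^2\le2\|z-y\|^2+2\|x-y\|^2$ in (7), we get
$$\psi_k(x,y)+\langle u,x-z\rangle-k\|z-y\|-2\delta\|z-y\|^2\le2\delta\|x-y\|^2$$
for all $(z,u)\in T$. This gives (c), and shows that $\varphi_k$ is finite.

As a supremum of affine functions, $\varphi_k(x,\cdot)$ is weakly lower semicontinuous. If $\delta=0$, then $\varphi_k(\cdot,y)$ is $k$-Lipschitz. If $\delta>0$ and $x$ stays in a bounded set, then (5), applied at $y$, allows us to restrict $z$ in (10) to a fixed bounded set. So $\varphi_k(\cdot,y)$ is Lipschitz on bounded sets. This gives (a).

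For (d), take $c<\inf_k\varphi_k(x,y)$. By (10) and (5), there are $(x_k,u_k)\in T$ with
$$c+k\|x_k-x\|<\langle u_k,y-x_k\rangle\le C_y(1+\|x_k-y\|).$$
It follows that $x_k\to x$, and Proposition 5(ii) gives $c\le\psi(x,y)$. □

**Corollary 1.** i) *An operator $T$ comes from an undermonotone bifunction if and only if the set $\Theta$ of those $\theta\ge0$ for which $T+\theta I$ is maximal monotone and limit monotone is nonempty.*

ii) *In that case, $\inf\Theta$ is the infimum of the undermonotonicity constants of the bifunctions from which $T$ comes. The latter infimum is attained if $D(T)$ is bounded.*

iii) *An operator with bounded domain comes from a monotone bifunction if and only if it is maximal monotone and limit monotone.*

*Proof.* Only the attainment in (ii) is not immediate from Theorem 1. Let $\theta_0=\inf\Theta$. The sequences $\{x_n\}$ and $\{y_n\}$ in (4) are bounded, so (4) holds for $\theta_0$. In particular $T+\theta_0I$ is monotone. It is maximal, because $T+(\theta+1)I$ is onto for $\theta\in\Theta$. Thus $\theta_0\in\Theta$, and Theorem 1(iii) applies. □

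## 4 Weakly upper semicontinuous bifunctions

Weak upper semicontinuity of $f(\cdot,y)$ is the assumption under which [12, Theorem 1(iii)] establishes weak convergence of the proximal sequence. Since that sequence depends only on $T^f$, one may try to secure the assumption by changing $f$. For monotone problems on bounded sets, the next theorem says exactly when this is possible. It also says when a saddle representation of the type in [13] can be chosen finite on $K\times K$ and semicontinuous in both arguments.

**Theorem 2.** *Let $T$ be maximal monotone, and assume that $K=\overline{D(T)}$ is bounded. The following statements are equivalent.*

i) *$T$ has property W.*

ii) *$T$ comes from a monotone bifunction which is weakly upper semicontinuous in its first argument.*

iii) *$T$ comes from a bifunction $f$ with $f(x,y)=-f(y,x)$ for all $x,y\in K$.*

*Proof.* In (iii), $f(\cdot,y)=-f(y,\cdot)$ is concave and upper semicontinuous, so (iii) implies (ii). By Proposition 2, (ii) implies (i).

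Assume (i). We apply Proposition 6 with $\delta=0$ and $\varphi_k(x,y)=-\psi_k(y,x)$. The function $\varphi_k(\cdot,y)$ is concave and continuous, hence weakly upper semicontinuous. By Proposition 5(i), $\varphi_k(x,\cdot)$ is weakly lower semicontinuous. Condition (b) is (7), and (c) holds with equality. It remains to prove (d), which now reads
$$-\psi(x,y)\le\psi(y,x)\qquad\forall x,y\in K.\tag{11}$$

By Proposition 5(i), $-\psi_k(\cdot,y)$ is convex and lower semicontinuous. So it has an affine minorant $a_k$ with $a_k(x)\ge-\psi_k(x,y)-1/k$. For $z\in K$,
$$\limsup_k a_k(z)\le-\psi(z,y)<+\infty.$$
If $z_j\rightharpoonup z$ and $v_j\in T(z_j)$, then Proposition 5(ii) gives $-\psi(z,y)\le\liminf_j\langle v_j,z_j-y\rangle$. It follows that $-\psi(z,y)\le\liminf_j q_y(z_j)$ whenever $z_j\in K$ and $z_j\rightharpoonup z$. Proposition 4, with $g=q_y$, now yields $\limsup_k a_k(x)\le\psi(y,x)$. This gives (11), and so (ii) holds.

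Finally, assume that $T$ comes from $f$ as in (ii). By Proposition 2, $f$ is defined on $K\times K$. The function $r_x=-f(\cdot,x)$ is weakly lower semicontinuous. It is coercive, because $r_x\ge f(x,\cdot)$ and $K$ is bounded. Put $\hat f(x,y)=\check r_x(y)$. Then $\hat f(x,\cdot)$ is convex and lower semicontinuous, and
$$f(x,y)\le\hat f(x,y)\le-f(y,x).\tag{12}$$
For fixed $z$, the function $x\mapsto r_x(z)$ is concave. Taking convex combinations of affine minorants, we see that $\hat f(\cdot,y)$ is concave. Also, $x\mapsto r_x(z)$ is upper semicontinuous, so the argument used for P2 in Proposition 6 shows that $\hat f(\cdot,y)$ is upper semicontinuous.

Consequently,
$$f^\circ(x,y)=\tfrac12\big[\hat f(x,y)-\hat f(y,x)\big]$$
is skew-symmetric and satisfies P1–P3. By (12), $f^\circ\ge f$. So the monotone operator $T^{f^\circ}$ contains $T$, and hence equals $T$. □

## 5 Sharpness of the characterizations

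All the examples come from one construction in $H=\mathbb R\times\ell^2$. Write $z=(s,c)$ and $e=(1,0)$, and let $e_n$ be the unit vectors of $\ell^2$. Given a closed interval $J$ and positive numbers $w_n$, put $t_n(z)=c_n/w_n$ and
$$K=\Big\{z=(s,c):\ s\in J,\ \ t_n(z)\ge0\ \ \forall n,\ \ \sum_n t_n(z)\le1\Big\}.$$
This set is closed and convex. Given positive numbers $\eta_n$, choose $M_n\geq0$ with $M_n\ge(\eta_m+1)(\eta_n+2\eta_m)$ for all $m<n$. Define
$$A_n(z)=(\eta_n+1)t_n(z)-1-M_n\sum_{m<n}t_m(z),\qquad U_n=\{z\in K:A_n(z)>0\}.$$
On $K$ we have $A_n\le\eta_n$, and on $U_m$ we have $t_m>1/(\eta_m+1)$. Therefore
$$A_n(z)\le-2\eta_m\le-2A_m(z)\qquad\text{for }z\in U_m,\ m<n.\tag{13}$$
In particular, the sets $U_n$ are pairwise disjoint. Let $p_n$ be the gradient of the affine function $A_n$, and let $\varepsilon_n=1$ for odd $n$ and $\varepsilon_n=-1$ for even $n$. Define $F:K\to H$ by
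$$F(z)=se+\sum_nA_n(z)^+(2\varepsilon_ne+p_n),$$
and put $T=F+N_K$. We consider four choices of the parameters.

| Case | $J$ | $(w_n,\eta_n)$, $n$ odd | $(w_n,\eta_n)$, $n$ even |
|---|---|---|---|
| a | $[-2,2]$ | $(1/n,\,3)$ | $(1/n,\,3)$ |
| b | $[-2,2]$ | $(1/n,\,3)$ | $(1,\,3)$ |
| c | $[-2,2]$ | $(1,\,3)$ | $(1,\,3)$ |
| d | $\mathbb R$ | $(1/n,\,3)$ | $(n^{4/3},\,n)$ |

The set $K$ is compact in case (a) and bounded in cases (b) and (c).

We call a sequence $\{z_k\}\subset K$ *stationary* if it lies in a single $U_n$, or outside all of them. We call it *escaping* if $z_k\in U_{n_k}$, where $n_k\to\infty$ and all the $n_k$ have the same parity. Every sequence in $K$ has a subsequence of one of these two kinds.

**Proposition 7.** *In each of the four cases, the following hold.*

i) *$T$ is maximal monotone, with domain $K$.*

ii) *Let $(x_k,u_k),(y_k,v_k)\in T$, with $x_k\rightharpoonup x$ and $y_k\rightharpoonup y$, and let each of $\{x_k\}$, $\{y_k\}$ be stationary or escaping. Then (3) holds, unless both are escaping with opposite parities. In that case the upper limit in (3) is at most $\frac12\langle e,y-x\rangle^2$.*

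*Proof.* i) Take $z=(s,c)$ and $z'=(s',c')$ in $K$, and put $\sigma=s-s'$. Suppose first that both points lie outside $U_m$ for all $m$ other than some $n$. With $\Delta=A_n(z)^+-A_n(z')^+$, we have $\Delta\,(A_n(z)-A_n(z'))\ge\Delta^2$. Hence
$$\langle F(z)-F(z'),z-z'\rangle\ge\sigma^2+2\varepsilon_n\sigma\Delta+\Delta^2\ge0.$$
Otherwise, we may assume that $z\in U_m$ and $z'\in U_n$ with $m<n$. Put $\alpha=A_m(z)$ and $\beta=A_n(z')$. Using $A_m(z')\le0$ and (13),
$$\begin{aligned}\langle F(z)-F(z'),z-z'\rangle&=\sigma^2+\alpha\big(2\varepsilon_m\sigma+\alpha-A_m(z')\big)+\beta\big(-2\varepsilon_n\sigma+\beta-A_n(z)\big)\\&\ge\sigma^2-2(\alpha+\beta)|\sigma|+(\alpha+\beta)^2\ge0.\end{aligned}$$
So $F$ is monotone.

A segment of $K$ which meets $U_n$ has an endpoint in $U_n$. Thus it meets at most two of these sets, and $F$ is continuous on it. Now apply Proposition 1 to the bifunction $\langle F(x),y-x\rangle$, whose operator (1) is $F+N_K$.

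ii) Since $\langle u,z'-z\rangle\le\langle F(z),z'-z\rangle$ for $(z,u)\in T$ and $z'\in K$, we may assume that $u_k=F(x_k)$ and $v_k=F(y_k)$.

If $\{y_k\}$ is stationary, then weak continuity of the functions $A_n$ gives
$$F(y_k)\to F(y).\tag{14}$$
So $\langle v_k,x-y_k\rangle\to\langle F(y),x-y\rangle$. Together with $\langle u_k,y-x_k\rangle\le\langle F(y),y-x_k\rangle$, this gives (3). The case of stationary $\{x_k\}$ is symmetric.

Suppose now that both sequences are escaping, with signs $\varepsilon$ and $\varepsilon'$. In case (d), the points of $U_n$ with $n$ even have norm greater than $n^{4/3}/(n+1)$. Hence
$$\text{in case (d), a bounded escaping sequence has odd indices.}\tag{15}$$
So in all four cases the indices involved have $\eta_n=3$. Passing to subsequences, the positive values of the functions $A_n$ at $x_k$ and $y_k$ converge to numbers $\alpha,\beta\in[0,3]$. For fixed $z\in K$ we have $t_n(z)\to0$, so $\limsup A_n(z)\le-1$ along these indices. With $\sigma=\langle e,y-x\rangle$, the upper limit in (3) is therefore at most
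$$-\sigma^2+2(\varepsilon\alpha-\varepsilon'\beta)\sigma-\alpha^2-\beta^2-\alpha-\beta.\tag{16}$$
If $\varepsilon=\varepsilon'$, then (16) equals $-(\sigma-\varepsilon(\alpha-\beta))^2-2\alpha\beta-\alpha-\beta\le0$. In general, put $\tau=\alpha+\beta\le6$. Then $\alpha^2+\beta^2\ge\tau^2/2$ and $\tau\ge\tau^2/6$, so (16) is at most
$$-\sigma^2+2\tau|\sigma|-\tfrac23\tau^2\le\tfrac12\sigma^2.\qquad\square$$

**Theorem 3.** *The maximal monotone operator $T$ constructed above has the following properties.*

i) *In case (a), $T$ comes from a $\frac12$-undermonotone bifunction. It comes from no $\theta$-undermonotone bifunction with $\theta<\frac12$, and from no pseudo-monotone one.*

ii) *In case (b), (3) holds whenever both sequences converge strongly, but $T$ comes from no pseudo-monotone bifunction, and hence from no monotone one.*

iii) *In case (c), $F$ is continuous and $T$ comes from the monotone bifunction $\langle F(x),y-x\rangle$. It comes from no pseudo-monotone bifunction which is weakly upper semicontinuous in its first argument.*

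iv) *In case (d), $T$ has property W and comes from a $\theta$-undermonotone bifunction for every $\theta>0$, but it comes from no monotone one.*

*Proof.* In cases (a)–(c), put $x=(-2,0)$ and $y=(2,0)$. Put $x^n=(-2,w_ne_n)$ for odd $n$, and $y^n=(2,w_ne_n)$ for even $n$. Direct computation gives $\langle F(x^n),y-x^n\rangle=\langle F(y^n),x-y^n\rangle=4$. So, if $T$ comes from $f$, then
$$f(x^n,y)\ge4,\qquad f(y^n,x)\ge4.\tag{17}$$

i) By Proposition 7(ii) and a subsequence argument, (4) holds with $\theta=\frac12$. Theorem 1(iii) provides the bifunction. Here $x^n\to x$ and $y^n\to y$, so (17) and P2 force $f(x,y)\ge4$ and $f(y,x)\ge4$ for any $f$ from which $T$ comes. Since $\|x-y\|^2=16$, both negative assertions follow.

ii) On $U_n$ we have $c_n>w_n/4$. So an escaping sequence along which $w_n=1$ cannot converge strongly. Thus strongly convergent escaping sequences have odd indices, and the first assertion follows from Proposition 7(ii).

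If $T$ comes from $f$, then $f(x,y)\ge4$, because $x^n\to x$. Since $y^n\rightharpoonup y$, P3 gives $f(x,y^n)>0$ for large $n$. In view of (17), $f$ is not pseudo-monotone.

iii) As in (ii), no escaping sequence converges strongly. So (14) shows that $F$ is continuous, and $\langle F(x),y-x\rangle$ satisfies P1–P3. Since $x^n\rightharpoonup x$ and $y^n\rightharpoonup y$, (17) and weak upper semicontinuity would force $f(x,y)\ge4$ and $f(y,x)\ge4$.

iv) Property W follows from (15) and Proposition 7(ii). Theorem 1(ii) provides the bifunctions.

Suppose that $T$ comes from a monotone $f$, and put $y=(4,0)$. For odd $n$, the points $x^n=(0,e_n/n)$ converge to $0$ and satisfy $\langle F(x^n),y-x^n\rangle=12$. Hence $f(0,y)\ge12$.

For even $n$, the points $y^n=(n,n^{4/3}e_n)$ satisfy $\langle F(y^n),-y^n\rangle=-n$. Hence $f(0,y^n)\le-f(y^n,0)\le n$. For $N\ge2$, let
$$z_N=\sum\frac4{Nn}\,y^n,$$
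where the sum runs over the $N$ even integers in $(2N,4N]$. The coefficients add up to at most $1$, so $z_N$ is a convex combination of $0$ and the points $y^n$. By P1 and P3, $f(0,z_N)\le4$. On the other hand,
$$\|z_N-y\|^2\le16(4N)^{2/3}/N\to0.$$
Lower semicontinuity gives $f(0,y)\le4$, a contradiction. □

We close with some comments on these examples.

By [12, Proposition 6], monotonicity of $f$ implies monotonicity of $T^f$. Item (i) shows that the converse fails even if $f$ may be replaced by any bifunction with the same operator. Multiplying $T$ by a constant, the least undermonotonicity constant of a monotone operator with compact domain can be made any positive number. In this example $G(x,y)=\langle F(x),y-x\rangle$ violates P2, so the bifunction given by Theorem 1 cannot be $G$.

Items (ii) and (iii) show that the modes of convergence in Definition 1 cannot be changed. In Corollary 1(iii), two strongly convergent sequences give a condition which is not sufficient, and two weakly convergent ones give a condition which is not necessary. Item (iii) also shows that Theorem 2 of [12] cannot be reduced to its Theorem 1(iii) by a change of bifunction.

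Item (iv) shows that boundedness cannot be removed from Theorem 1(iii) or from Theorem 2. Thus, for unbounded domains, our results describe the undermonotone class exactly, but not its monotone subclass. We have not characterized that subclass, nor the operators which come from pseudo-monotone bifunctions.
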